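\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\Q{\mathsf{Q}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\newcommand{\op}[1]{{}^{o}#1}

\begin{document}
\title{Doubly Conditional Reflected BSDEs with Non-Lipschitz Drivers: Sharp Conditions for Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the Lipschitz condition in $z$ can be weakened in Li's well-posedness theorem for doubly conditional reflected backward stochastic differential equations (BSDEs). The theorem remains true for drivers which are Lipschitz in $y$ and have a concave modulus of continuity $\phi$ in $z$ with $\int_{0+}x\phi(x)^{-2}dx=\infty$. This test is sharp for each individual continuous driver $g(z)$ which is Lipschitz outside a ball: if its modulus fails the test, then for a suitable subfiltration, terminal value and deterministic obstacles there are two solutions with different initial values. This applies to $|z|^\alpha$ for all $0<\alpha<1$, although under classical reflection and under mean reflection uniqueness holds for every modulus. We also treat subfiltrations generated by a Brownian motion with bounded drift. The same test is necessary and sufficient for uniqueness when a coordinate of the noise, or an initial state with at least three values, is hidden. If only a two-valued initial state is hidden and the drift depends on this state alone, the exact condition is $\int_{0+}\phi(x)^{-1}dx=\infty$ when the two drifts differ, and no condition is needed when they agree.
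\end{abstract}

\textbf{MSC-classification}: 60H10, 60G35

\section{Introduction}

A reflected BSDE is an equation of the form
\begin{equation}\label{intro}
Y_t=\xi+\int_t^Tf(s,Y_s,Z_s)ds-\int_t^TZ_sdB_s+K_T-K_t,
\end{equation}
in which $K$ enforces a constraint on $Y$ and acts only when the constraint is binding. Pathwise constraints go back to El Karoui et al.\ \cite{EKPPQ} for one obstacle and to Cvitani\'c and Karatzas \cite{CK} for two. Briand, Elie and Hu \cite{BEH} constrained the law of $Y_t$, with $K$ deterministic. Hu, Huang and Li \cite{HHL} connected these theories by constraining $\E[Y_t|\mathcal G_t]$, where $\mathbb G=\{\mathcal G_t\}$ is a subfiltration to which $K$ must be adapted. Li \cite{Li} then considered the two-sided constraint
\[
\E[L_t|\mathcal G_t]\le \E[Y_t|\mathcal G_t]\le \E[U_t|\mathcal G_t]
\]
and proved existence and uniqueness under the Mokobodski condition. The driver is Lipschitz in \cite{HHL,Li} and in the penalization approach of \cite{Li25}. The more recent paper \cite{Li26} treats Lipschitz and quadratic drivers for a different equation, with a pathwise constraint.

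For scalar BSDEs the Lipschitz condition in $z$ is far from necessary. Lepeltier and San Mart\'in \cite{LSM} obtained existence for continuous drivers of linear growth, and Jia \cite{Jia} obtained uniqueness for drivers $f(t,z)$ with an arbitrary modulus of continuity in $z$. See \cite{JX} for reflected equations with continuous drivers, \cite{Ham,FJD} for systems whose $i$-th driver depends on $z$ only through its $i$-th row, and \cite{CZ} for mean reflection with drivers that are not Lipschitz in $y$. Jia's argument also gives uniqueness for \eqref{intro}, whatever the modulus in $z$, when $\mathbb G$ is the full or the trivial filtration (Proposition \ref{extreme}). One might therefore expect the same for all subfiltrations in between.

In the present paper we show that this is false, and we find the exact condition. Suppose that $f$ is Lipschitz in $y$ and has a concave modulus $\phi$ in $z$. We first prove that the theorem of \cite{Li} remains valid if
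\begin{equation}\label{test}
\int_0^1\frac{x}{\phi(x)^2}\,dx=\infty
\end{equation}
(Theorem \ref{positive}). Our main result is a converse which holds driver by driver. Let $g(z)$ be any uniformly continuous function whose modulus on some ball fails \eqref{test}, and let $\mathbb G$ be generated by the increments of $B$ after a fixed positive time. Then, for some terminal value and some deterministic obstacles, there are two solutions with different initial values (Theorem \ref{main}). Hence, among continuous drivers $g(z)$ which are Lipschitz outside a ball, \eqref{test} characterizes those for which the theorem of \cite{Li} holds (Corollary \ref{iff}). For example, it holds for $|z|\log^\beta(e+1/|z|)$, $\beta\ge0$, if and only if $\beta\le1/2$.

The mechanism is as follows. If a state $X$ is hidden from $\mathbb G$, the equation splits into one scalar BSDE for each value of $X$, and these equations share the same $K$. With three values, the difference of two solutions resting on the obstacle lies in a plane. We make it turn in this plane at a diverging speed while its length decreases to zero. The steep chords of $g$ provide the required radial drift.

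With two values there is no room to turn, and the threshold changes. Theorem \ref{filter} gives the following necessary and sufficient conditions for uniqueness, in the class of all drivers with modulus $\phi$, when $\mathbb G$ is generated by a Brownian motion with bounded drift. In the last two rows, $X$ is a two-valued initial state and the observation is $B_t+h_Xt$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Hidden from $\mathbb G$ & Condition on $\phi$\\\hline
a coordinate of $B$, or an initial state with at least three values & $\int_{0+}x\phi(x)^{-2}dx=\infty$\\
only $X$, with $h_0\ne h_1$ & $\int_{0+}\phi(x)^{-1}dx=\infty$\\
only $X$, with $h_0=h_1$ & none
\end{tabular}
\end{center}

The sufficiency of \eqref{test} is the easy part. It combines the energy inequality of \cite{HHL,Li} with Bihari's lemma, in the manner of Mao \cite{Mao}. The scale $\sqrt{\log}$ already appears in the sufficient conditions of Bahlali \cite{Bah} and of Bahlali, Essaky and Hassani \cite{BEsH} for systems without reflection. Planar rotations are also a known source of counterexamples for systems, such as \'Emery's example discussed in \cite{JZ}. The point here is that a scalar equation with a prescribed deterministic driver produces such a rotation through the reflection term alone. We do not decide whether solutions always exist when \eqref{test} fails.

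Section 2 fixes the notation and treats the extreme subfiltrations. Section 3 proves well-posedness under \eqref{test}, and Section 4 contains the main construction. Section 5 is devoted to noisy observations.

\section{Conditional reflection and uniformly continuous drivers}

Let $B$ be a $d$-dimensional Brownian motion on $[0,T]$. Let $\mathbb F$ be the augmented filtration generated by $B$ and by a $\sigma$-field $\mathcal F_0$ independent of $B$. In Proposition \ref{extreme} and in Sections 3 and 4 we take $\mathcal F_0$ trivial, which is the setting of \cite{Li}. As there, a \emph{subfiltration} $\mathbb G$ of $\mathbb F$ is assumed right-continuous and quasi-left-continuous. We also take it complete. We write $\op{Y}$ for the $\mathbb G$-optional projection of $Y$, so that $\op{Y}_t=\E[Y_t|\mathcal G_t]$. We use the following spaces.
\begin{itemize}
\item $\mathcal S^2$: continuous $\mathbb F$-adapted processes $Y$ with $\E[\sup_t|Y_t|^2]<\infty$.
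\item $\mathcal H^2$: $\mathbb F$-progressive processes $Z$ with $\E[\int_0^T|Z_t|^2dt]<\infty$.
\item $\mathcal A^2_{\mathbb G}$: nondecreasing $\mathbb G$-adapted processes in $\mathcal S^2$ starting from $0$.
\end{itemize}
A solution of the doubly conditional reflected BSDE is a triple $(Y,Z,K)$ with $Y\in\mathcal S^2$, $Z\in\mathcal H^2$ and
\begin{equation}\label{eq}
\begin{cases}
Y_t=\xi+\int_t^Tf(s,Y_s,Z_s)ds-\int_t^TZ_sdB_s+K_T-K_t,\\
\op{L}\le\op{Y}\le\op{U},\qquad K=K^+-K^-,\quad K^\pm\in\mathcal A^2_{\mathbb G},\\
\int_0^T(\op{Y}_t-\op{L}_t)dK^+_t=\int_0^T(\op{U}_t-\op{Y}_t)dK^-_t=0.
\end{cases}
\end{equation}

\begin{definition}
The data $(\xi,L,U)$ are admissible if they satisfy (H2)--(H4) of \cite{Li}, that is:
\begin{itemize}
\item $L,U\in\mathcal S^2$, and $U-L$ is bounded below by a positive constant;
\item $\xi\in L^2(\mathcal F_T)$ and $\op{L}_T\le\E[\xi|\mathcal G_T]\le\op{U}_T$;
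\item a difference of two nonnegative $\mathbb F$-supermartingales in $\mathcal S^2$ lies between $L$ and $U$.
\end{itemize}
\end{definition}

A \emph{modulus} is a continuous concave function $\phi$ on $[0,\infty)$ with $\phi(0)=0$ and $\phi(x)\ge x$. The last requirement is a normalization, since adding $x$ to a nonzero concave modulus affects none of our integral tests. A modulus is strictly increasing and subadditive, and $\phi(x)/x$ is nonincreasing. In particular,
\begin{equation}\label{mod}
c\phi(x)\le\phi(cx)\quad(0\le c\le1),\qquad \eps_n:=\sup_{x\ge0}(\phi(x)-nx)\longrightarrow0\quad(n\to\infty).
\end{equation}
Our assumption on the driver is the following.
\begin{itemize}
\item[(H$_\phi$)] $f(\cdot,y,z)$ is progressive, $f(\cdot,0,0)\in\mathcal H^2$, and for some $\lambda>0$
\[
|f(t,y,z)-f(t,y',z')|\le\lambda\big(|y-y'|+\phi(|z-z'|)\big).
\]
\end{itemize}

\begin{theorem}[{\cite[Theorem 3.9]{Li}}]\label{Lithm}
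Let $\mathcal F_0$ be trivial. If the data are admissible and (H$_\phi$) holds with $\phi(x)=x$, then \eqref{eq} has a unique solution.
\end{theorem}

Let $(Y,Z,K)$ and $(Y',Z',K')$ be solutions with the same data and with drivers $f$ and $f'$. We write $\hat Y=Y'-Y$, define $\hat Z$ and $\hat K$ likewise, and set $\hat f_t=f'(t,Y'_t,Z'_t)-f(t,Y_t,Z_t)$. The constraints and the Skorokhod conditions give, as an inequality between measures,
\begin{equation}\label{sign}
\op{\hat Y}_t\,d\hat K_t\le0 .
\end{equation}
Since $\hat K$ is $\mathbb G$-adapted, $\E[\int_t^T\hat Yd\hat K]=\E[\int_t^T\op{\hat Y}d\hat K]\le0$. As in \cite{HHL,Li}, It\^o's formula then yields
\begin{equation}\label{energy}
\E[|\hat Y_t|^2]+\E\Big[\int_t^T|\hat Z_s|^2ds\Big]\le2\E\Big[\int_t^T\hat Y_s\hat f_sds\Big].
\end{equation}

We use Bihari's lemma in the following form. Let $\rho$ be continuous, nondecreasing and positive on $(0,\infty)$, with $\int_0^1dx/\rho(x)=\infty$. If $u\ge0$ is bounded and $u(s)\le\eps+C\int_s^T\rho(u(v))dv$ on $[t,T]$, then $\sup u$ is bounded by a quantity which depends only on $\eps,C,T,\rho$ and tends to $0$ with $\eps$.

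The next lemma is the change of measure argument of \cite{Jia,FJD}.

\begin{lemma}\label{scalar}
Let $\phi,\rho$ be moduli and let $a\ge0$ be a bounded deterministic function. Suppose that $V\in\mathcal S^2$ is nonnegative, $V_T=0$, $\zeta\in\mathcal H^2$, and
\[
dV_t\ge-\big(a_t+C\rho(V_t)+C\phi(|\zeta_t|)\big)dt+\zeta_tdB_t,
\]
meaning that the difference of the two sides is the differential of a nondecreasing process.
\begin{itemize}
\item[(i)] If $\rho(x)=x$, then $\E[V_t]\le e^{CT}\int_t^Ta_sds$.
\item[(ii)] If $a=0$ and $\int_0^1dx/\rho(x)=\infty$, then $V=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $t$ and a large $n$. Let $\Q$ be the Girsanov measure under which $B$ has drift $Cn\zeta/|\zeta|$ on $[t,T]$, with $0/0=0$, and no drift before $t$. Its density is square integrable, so $\sup V$ and $(\int_0^T|\zeta|^2ds)^{1/2}$ are $\Q$-integrable. By \eqref{mod} and Jensen's inequality, $u(s)=\E^{\Q}[V_s]$ satisfies
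\[
u(s)\le\int_s^T\big(a_v+C\eps_n+C\rho(u(v))\big)dv,\qquad s\in[t,T].
\]
Moreover $u(t)=\E[V_t]$. Apply Gronwall's or Bihari's lemma and let $n\to\infty$.
\end{proof}

For a uniformly continuous driver $g(z)$, the BSDE without reflection has a solution by \cite{LSM}. That proof is unaffected by $\mathcal F_0$, since martingale representation holds in $\mathbb F$. Lemma \ref{scalar}, applied to the positive part of a difference, shows that the solution is unique and monotone in the terminal value. It also commutes with the addition of constants. Hence it is $1$-Lipschitz in the terminal value for the supremum norm.

\begin{proposition}\label{extreme}
Let (H$_\phi$) hold with an arbitrary modulus. Equation \eqref{eq} has at most one solution in each of the following cases:
\begin{itemize}
\item[(i)] $\mathbb G=\mathbb F$;
\item[(ii)] $\mathbb G$ is trivial;
\item[(iii)] $\mathcal G_t=\mathcal F_{(t-\delta)^+}$ for some $\delta>0$, and $f$ does not depend on $y$.
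\end{itemize}
\end{proposition}

\begin{proof}
It suffices to prove $\hat Y=0$. In case (i), Tanaka's formula and \eqref{sign} allow us to apply Lemma \ref{scalar} to $|\hat Y|$. For the other cases, set $k_t=\hat K_T-\hat K_t$ and $D=\hat Y-k$, so that $D_t=\int_t^T\hat f_sds-\int_t^T\hat Z_sdB_s$.

In case (ii), $k$ is deterministic and $(\E[D_t]+k_t)dk_t\ge0$. Put $N=\sup_{s\ge t}\E[|D_s|]$. If $k_t>N$, then $k$ is nondecreasing from $t$ until it first reaches $N$, which contradicts $k_T=0$. By symmetry, $|k_t|\le N$. Lemma \ref{scalar}(i) for $|D|$ now gives $|k_t|\le\lambda e^{\lambda T}\int_t^T|k_s|ds$. Hence $k=0$ and $D=0$.

In case (iii), $D$ is adapted on $[(T-\delta)^+,T]$. Lemma \ref{scalar} on this interval gives $D=0$, so $\hat Z=0$ and $\hat f=0$ there. By \eqref{energy}, $\hat Y=0$ there as well. Repeat the argument finitely many times.
\end{proof}

\section{Well-posedness under the integral condition}

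For a general subfiltration, \eqref{sign} does not determine the sign of $\hat Yd\hat K$, and we work with \eqref{energy} instead.

\begin{theorem}\label{positive}
Let $\phi$ be a modulus satisfying \eqref{test}, and let (H$_\phi$) hold. For every subfiltration and all admissible data, \eqref{eq} has a unique solution. The uniqueness assertion also holds when $\mathcal F_0$ is not trivial.
\end{theorem}

\begin{proof}
By considering $b\le a$ and $b>a$ separately, we find that
\[
a\phi(b)\le\phi(a)^2+b\phi(a),\qquad a,b\ge0.
\]
Also $\phi(a)\le\phi(c)(1+a/c)$ for $c>0$, whence $\|\phi(|\eta|)\|_{L^2}\le2\phi(\|\eta\|_{L^2})$ for every $\eta\in L^2$.

Consider two solutions for which $|\hat f|\le\eps+\lambda(|\hat Y|+\phi(|\hat Z|))$. Then
\[
2\hat Y\hat f\le\eps^2+C\phi(|\hat Y|)^2+\tfrac12|\hat Z|^2,
\]
with $C$ depending only on $\lambda$. By \eqref{energy}, $u(t)=\E[|\hat Y_t|^2]$ satisfies
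\begin{equation}\label{bihari}
u(t)+\frac12\E\Big[\int_t^T|\hat Z_s|^2ds\Big]\le T\eps^2+4C\int_t^T\phi\big(\sqrt{u(s)}\big)^2ds .
\end{equation}
Condition \eqref{test} says that $\int_0^1\phi(\sqrt u)^{-2}du=\infty$. Bihari's lemma with $\eps=0$ gives uniqueness.

For large $n$, put $f_n(t,y,z)=\inf_{z'}\{f(t,y,z')+n\lambda|z-z'|\}$. This driver is Lipschitz, and $|f_n-f|\le\lambda\eps_n$. Let $(Y^n,Z^n,K^n)$ be the corresponding solution from Theorem \ref{Lithm}. By \eqref{bihari} with $\eps=\lambda(\eps_n+\eps_m)$, the sequence $(Y^n,Z^n)$ converges in $\mathcal H^2\times\mathcal H^2$ to some $(y,z)$. Consequently $f_n(\cdot,Y^n,Z^n)\to F:=f(\cdot,y,z)$ in $\mathcal H^2$.

Let $(Y,Z,K)$ be the solution for the driver $F$, which exists by Theorem \ref{Lithm}. By \eqref{energy} and Gronwall's lemma, $(Y^n,Z^n)\to(Y,Z)$ in $\mathcal H^2\times\mathcal H^2$. Thus $F=f(\cdot,Y,Z)$ a.e., and $(Y,Z,K)$ solves \eqref{eq}.
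\end{proof}

\section{Non-uniqueness beyond the integral condition}

We begin with a deterministic lemma. Below, $r$ will be the size of $\hat Y$ and $\nu$ the size of $\hat Z$.

\begin{lemma}\label{schedule}
Let $w:(0,1]\to(0,\infty)$ be nondecreasing, with $w(2x)\le2w(x)$ and $\int_0^1xw(x)^{-2}dx<\infty$. Let $0\le t_0<T$ and $0<\eps<1$. There exist times $t_0<t_1<t_2<\cdots\uparrow T$, a function $\nu:[t_1,T)\to(0,1]$ and a continuous function $r$ on $[t_1,T]$ with $r(T)=0$, such that on each $[t_n,t_{n+1})$, $n\ge1$, the function $\nu$ is constant, $r$ is affine, and
\begin{equation}\label{sch}
0<r\le\eps\nu,\qquad \frac{\nu^2}{r}\le\eps w(\nu),\qquad \frac\eps2w(\nu)\le-r'\le\eps w(\nu).
\end{equation}
In particular, $\nu\le\eps^2w(\nu)$.
\end{lemma}

\begin{proof}
Put $x_k=2^{-k}$ and $\ell_k=w(x_k)/x_k$. Then $\ell_k\le\ell_{k+1}\le2\ell_k$. The integral of $xw(x)^{-2}$ over $[x_{k+1},x_k]$ is at least $\frac38\ell_k^{-2}$, so $\sum_k\ell_k^{-2}<\infty$. Set
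\[
r_k=\frac{4x_k}{\eps\ell_k},\qquad \Delta_k=\frac4{\eps^2\ell_k^2}.
\]
Choose $N$ so that $\ell_N\ge4\eps^{-2}$ and $\sum_{k\ge N}\Delta_k<T-t_0$. Place consecutive intervals of lengths $\Delta_N,\Delta_{N+1},\dots$ so that they accumulate at $T$. On the interval of length $\Delta_k$, let $\nu=x_k$ and let $r$ go linearly from $r_k$ to $r_{k+1}$. Now \eqref{sch} follows from
\[
\frac14\le\frac{r_{k+1}}{r_k}\le\frac12,\qquad r_k\le\eps x_k,\qquad \frac{4x_k^2}{r_k}=\frac{r_k}{\Delta_k}=\eps w(x_k).
\]
Multiplying the first two bounds in \eqref{sch} gives the last assertion.
\end{proof}

For a uniformly continuous function $g:\R^d\to\R$ and $0<R\le\infty$, set
\[
w_R(x)=\sup\{|g(z)-g(z')|:\ |z|,|z'|\le R,\ |z-z'|\le x\}.
\]
This function is nondecreasing and subadditive. Until the end of the proof of Theorem \ref{main}, we assume that
\begin{equation}\label{fail}
\int_0^1\frac{x}{w_R(x)^2}\,dx<\infty\qquad\text{for some }R<\infty,
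\end{equation}
with the convention $1/0=\infty$. We fix $t_0\in(0,T)$ and take the completed filtration
\begin{equation}\label{late}
\mathcal G_t=\sigma(B_s-B_{t_0}:\ t_0\le s\le t),
\end{equation}
which is trivial up to $t_0$. It is right-continuous and quasi-left-continuous, and $\mathcal G_T$ is independent of $\mathcal F_{t_0}$. Put $M=\sup_{|z|\le R+6}|g(z)|$. The indices $j,l$ range over $\{0,1,2\}$.

\begin{proposition}\label{rotation}
Let $0<\eps\le1/(60(M+1))$. On $[t_0,T]$ there exist $\mathbb G$-progressive $\R^d$-valued processes $z^j,\zeta^j$ and continuous $\mathbb G$-adapted processes $V^j$ such that
\[
|z^j|\le R+2,\qquad|\zeta^j|\le4,\qquad\sum_jz^j=\sum_j\zeta^j=0,
\]
$V_{t_0}=(2c,-c,-c)$ for a constant $c\in(0,\eps]$, $V_T=0$, and
\begin{equation}\label{V}
dV^j_t=-\Big(G^j_t-\frac13\sum_lG^l_t\Big)dt+\zeta^j_tdB_t,\qquad G^j=g(z^j+\zeta^j)-g(z^j).
\end{equation}
\end{proposition}

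\begin{proof}
Apply Lemma \ref{schedule} to $w_R$. For $\theta\in\R$ write $\theta_j=\theta+2\pi j/3$. We look for $V^j$ in the form $r\cos\theta_j$. The vectors $(1,1,1)$, $(\cos\theta_j)_j$ and $(\sin\theta_j)_j$ are orthogonal, and the last two have squared length $3/2$. Hence, for any $G\in\R^3$,
\begin{equation}\label{basis}
G^j-\frac13\sum_lG^l=\frac23\Big(\sum_lG^l\cos\theta_l\Big)\cos\theta_j+\frac23\Big(\sum_lG^l\sin\theta_l\Big)\sin\theta_j .
\end{equation}
We work on one interval $[t_n,t_{n+1})$, $n\ge1$, and abbreviate $w=w_R(\nu)$. Choose points $a$ and $a+h$ in the closed ball of radius $R$ with $0<|h|\le\nu$ and $g(a+h)-g(a)=w$. Let $e=h/|h|$.

\textbf{Step 1.} We define $\zeta^j$ so that one of its three values is exactly $\pm h$. There is a unique index $i=i(\theta)$ with $2\theta_i\in[\pi/6,5\pi/6)$ modulo $2\pi$. For this index $\sin\theta_i\cos\theta_i\ge1/4$. Thus $\sin\theta_i$ and $\cos\theta_i$ have the same sign, and both have absolute value at least $1/4$. Set
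\[
q(\theta)=\frac1{|\sin\theta_{i(\theta)}|}\in[1,4],\qquad \zeta^j(\theta)=q(\theta)\sin\theta_j\;h .
\]
The function $q$ is periodic and locally of bounded variation. Moreover $|\zeta^j|\le4\nu$ and $\sum_j\zeta^j=0$.

\textbf{Step 2.} We find the radial drifts which are available. On the compact convex set
\[
\mathcal D=\Big\{z\in(\R^d)^3:\ \sum_jz^j=0,\ |z^j|\le R+2\Big\}
\]
consider
\[
\Psi(\theta,z)=\sum_j\big(g(z^j+\zeta^j(\theta))-g(z^j)\big)\cos\theta_j .
\]
We claim that
\begin{equation}\label{range}
\min_{\mathcal D}\Psi(\theta,\cdot)\le24M\nu,\qquad \max_{\mathcal D}\Psi(\theta,\cdot)\ge\frac w4-16M\nu .
\end{equation}
Suppose that the segment $\{b+kue:0\le u\le1\}$, where $|k|\ge1$, lies in the ball of radius $R+2$. Since $\zeta^j$ is parallel to $e$, translation by $\zeta^j$ changes an integral over this segment only by two end pieces. Therefore
\begin{equation}\label{avg}
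\Big|\int_0^1\big(g(b+kue+\zeta^j)-g(b+kue)\big)du\Big|\le2M|\zeta^j|\le8M\nu .
\end{equation}
Averaging $\Psi$ over $z=(ue,ue,-2ue)$ gives the first bound in \eqref{range}.

For the second bound, take $z^i=a$ if $\sin\theta_i>0$, and $z^i=a+h$ otherwise. In the first case $\zeta^i=h$, and in the second $\zeta^i=-h$. In both cases the $i$-th term of $\Psi$ equals $w|\cos\theta_i|\ge w/4$. Give the other two components the values $ue$ and $-z^i-ue$, and average over $u$ using \eqref{avg}. This proves \eqref{range}.

\textbf{Step 3.} We select the drift which is needed, namely
\[
\mu(t,\theta)=\frac32\Big(-r'(t)+\frac{q(\theta)^2|h|^2}{2r(t)}\Big).
\]
By \eqref{sch}, $\frac34\eps w\le\mu\le14\eps w$ and $\nu\le\eps^2w$. Our restriction on $\eps$ therefore gives
\[
24M\nu\le\mu\le\frac w4-16M\nu .
\]
Since $\mathcal D$ is connected, the equation $\Psi(\theta,z)=\mu(t,\theta)$ has a solution $z\in\mathcal D$. Both sides are Borel in $(t,\theta)$ and continuous in $z$. Filippov's implicit function theorem \cite[Theorem 18.17]{AB} thus provides a Borel solution $z(t,\theta)$. Define $G^j(t,\theta)$ from $z(t,\theta)$ and $\zeta(\theta)$ as in \eqref{V}, and put
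\[
\beta(t,\theta)=\frac2{3r(t)}\sum_lG^l(t,\theta)\sin\theta_l .
\]

\textbf{Step 4.} We solve the equation
\begin{equation}\label{angle}
d\theta(t)=\beta(t,\theta(t))dt-\frac{q(\theta(t))}{r(t)}\,h\cdot dB_t .
\end{equation}
We use the following theorem of Le Gall \cite{LG}. A scalar equation $dx=b(t,x)dt+\sigma(t,x)dW$ with bounded Borel coefficients has pathwise uniqueness if $\inf\sigma>0$ and $|\sigma(t,x)-\sigma(t,y)|^2\le|F(x)-F(y)|$ for an increasing function $F$. Such an equation has weak solutions \cite[Section 2.6]{Kry}, so by the Yamada--Watanabe theorem it has a strong solution.

On $[t_n,t_{n+1}]$ this applies to \eqref{angle} with $W=-e\cdot B$ and $\sigma=|h|q/r$. Indeed, $r$ is bounded away from zero there, and a multiple of the variation function of $q$ serves as $F$. Starting from $\theta(t_1)=0$ and proceeding interval by interval, we obtain a continuous $\mathbb G$-adapted process $\theta$ on $[t_1,T)$.

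Evaluate $z^j,\zeta^j,G^j$ along this process and set $V^j=r\cos\theta_j$. It\^o's formula gives
\[
dV^j=-\Big(\frac23\mu\cos\theta_j+r\beta\sin\theta_j\Big)dt+\zeta^jdB ,
\]
which is \eqref{V} by \eqref{basis}. The coefficients of \eqref{V} are bounded and $r(T)=0$, so \eqref{V} extends to $T$ with $V_T=0$. On $[t_0,t_1)$ take $z^j=\zeta^j=0$ and $V=V_{t_1}$. The result follows with $c=r(t_1)/2$.
\end{proof}

It remains to carry the difference back to time $0$. For $\eta\in L^\infty(\mathcal F_{t_0})$, let $\Phi(\eta)$ be the initial value of the BSDE on $[0,t_0]$ with driver $g$, terminal value $\eta$ and no reflection.

\begin{lemma}\label{price}
Let $c_n>0$ and $c_n\to0$. There exist $n$, an event $A\in\mathcal F_{t_0}$ with $\P(A)=1/3$, and $\eta\in L^\infty(\mathcal F_{t_0})$ such that
\[
\Phi\big(\eta+c_n(3\mathbf 1_A-1)\big)\ne\Phi(\eta).
\]
\end{lemma}

\begin{proof}
The set
\[
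\Pi=\{\vartheta\in L^\infty(\mathcal F_{t_0}):\ \Phi(\eta+\vartheta)=\Phi(\eta)+\E[\vartheta]\text{ for all }\eta\}
\]
is a closed additive subgroup containing the constants. Suppose that the lemma is false. Then, whenever $\P(A)=1/3$, the group $\Pi$ contains every $3c_n\mathbf 1_A$, and hence every real multiple of $\mathbf 1_A$. For a partition of $\Omega$ into $3k$ equally likely events of $\mathcal F_{t_0}$, the indicators of the unions of $k$ cells span all functions which are constant on the cells. So $\Pi$ contains all these functions.

Since $\mathcal F_{t_0}$ is atomless, every bounded $\eta$ is a nondecreasing function of a uniform $\mathcal F_{t_0}$-measurable random variable. It therefore lies between two functions of the above kind whose expectations differ by at most $\|\eta\|_\infty/k$. Monotonicity of $\Phi$ yields
\[
\Phi(\eta)=\Phi(0)+\E[\eta]=g(0)t_0+\E[\eta].
\]
Now fix $z\in\R^d$, and let $\tau=t_0\wedge\inf\{t:|B_t|=1\}$ and $Z=z\mathbf 1_{[0,\tau]}$. The bounded variable $\eta=z\cdot B_\tau-\int_0^{t_0}g(Z_s)ds$ has $\Phi(\eta)=0$. Hence $(g(0)-g(z))\E[\tau]=0$. Thus $g$ is constant, contrary to \eqref{fail}.
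\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $d\ge1$, let $g:\R^d\to\R$ be uniformly continuous and satisfy \eqref{fail}, and let $\mathbb G$ be given by \eqref{late}. There exist admissible data $(\xi,L,U)$, with $L$ deterministic and absolutely continuous and $U=L+1$, for which \eqref{eq} with driver $g(z)$ has two solutions such that $Y_0\ne Y_0'$. In both solutions $K^-$ vanishes.
\end{theorem}

\begin{proof}
The constant $c$ in Proposition \ref{rotation} tends to zero with $\eps$. By Lemma \ref{price} we can choose $\eps$, $A$ and $\eta$ so that $\eta'=\eta+c(3\mathbf 1_A-1)$ satisfies $\Phi(\eta')\ne\Phi(\eta)$. Let $X$ be $\mathcal F_{t_0}$-measurable and uniform on $\{0,1,2\}$, with $\{X=0\}=A$. Then $\eta'-\eta=V^X_{t_0}$.

On $[0,t_0]$ let $K=K'=0$, and let $(Y,Z)$ and $(Y',Z')$ solve the BSDEs with driver $g$ and terminal values $\eta$ and $\eta'$. Then $Y_0\ne Y'_0$ and $|Y'-Y|\le2c\le1$.

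On $(t_0,T]$ put $Z=z^X$, $Z'=z^X+\zeta^X$ and
\[
K_t=\int_{t_0}^t\Big(M-\frac13\sum_jg(z^j_s)\Big)ds,\qquad
K'_t=\int_{t_0}^t\Big(M-\frac13\sum_jg(z^j_s+\zeta^j_s)\Big)ds .
\]
Both $K$ and $K'$ belong to $\mathcal A^2_{\mathbb G}$. Continue $Y$ forward by $dY=-g(Z)dt+ZdB-dK$, and continue $Y'$ likewise. By \eqref{V}, $Y'-Y=V^X$ on $[t_0,T]$. So the two processes have a common terminal value $\xi\in L^2(\mathcal F_T)$.

The pair $(X,\eta)$ is independent of $\mathcal G_T$, and $\sum_jz^j=\sum_j\zeta^j=0$. It follows that
\[
\op{Y}_t=\op{Y'_t}=\E[\eta]-M(t-t_0),\qquad t\in[t_0,T].
\]
Set $L_t=\E[Y_t]\wedge\E[Y'_t]$ and $U=L+1$. Both projections lie between $L$ and $U$ on $[0,T]$, and they equal $L$ on $[t_0,T]$. Hence both triples solve \eqref{eq}. Finally, $L$ is absolutely continuous, so it is a difference of two nonnegative nonincreasing continuous functions. The data are therefore admissible.
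\end{proof}

\begin{corollary}\label{iff}
Let $g:\R^d\to\R$ be continuous, and Lipschitz outside a ball. Equation \eqref{eq} with driver $g(z)$ has a unique solution for every subfiltration and all admissible data if and only if
\[
\int_0^1\frac{x}{w_\infty(x)^2}\,dx=\infty .
\]
\end{corollary}

\begin{proof}
Constant drivers are covered by Theorem \ref{Lithm}, so let $g$ be nonconstant. By subadditivity, the least concave majorant $\tilde w$ of $w_\infty$ is at most $2w_\infty$, and $w_\infty(x)\ge xw_\infty(1)/2$ on $[0,1]$. If the integral diverges, Theorem \ref{positive} therefore applies with $\phi(x)=\tilde w(x)+x$.

If the integral converges, then $w_\infty(x)/x\to\infty$ as $x\to0$, because the integral over $[0,x]$ is at least $x^2/(2w_\infty(x)^2)$. For large $R$ we have $w_\infty(x)\le\max(w_R(x),Cx)$ on $[0,1]$. Hence $w_\infty=w_R$ near zero, and Theorem \ref{main} applies.
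\end{proof}

\begin{remark}
(i) Since $K^-$ vanishes, Theorem \ref{main} also gives non-uniqueness for the equation with one obstacle studied in \cite{HHL,Li25}.

\noindent(ii) Proposition \ref{rotation} gives two solutions, with the same terminal value, of the system without reflection whose $j$-th driver is $g(z^j)-\frac13\sum_lg(z^l)$. Thus the structural assumption of \cite{Ham,FJD} cannot simply be dropped from the uniqueness statements (compare \cite{LS}).
\end{remark}

\section{Uniqueness under noisy observation}

In this section $\mathcal F_0$ need not be trivial. Let $1\le m\le d$ and $W=(B^1,\dots,B^m)$, and let $H$ be a bounded $\mathbb F$-progressive process in $\R^m$. We take for $\mathbb G$ the augmented filtration of the observation
\[
O_t=W_t+\int_0^tH_sds .
\]
Under an equivalent measure $\Q$, the process $(O,B^{m+1},\dots,B^d)$ is an $\mathbb F$-Brownian motion. In particular, $\mathbb G$ is a subfiltration in the sense of Section 2.

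We recall three facts from filtering theory \cite{FKK}. The innovation $I_t=O_t-\int_0^t\op{H}_sds$ is a $\mathbb G$-Brownian motion. Every square integrable $\mathbb G$-martingale is a constant plus an integral with respect to $I$. For $A\in\mathcal F_{t_0}$, the process $p_t=\P(A|\mathcal G_t)$ satisfies $dp=(\op{(\mathbf 1_AH)}-p\,\op{H})\,dI$ on $[t_0,T]$.

Suppose that $X$ is $\mathcal F_{t_0}$-measurable with $t_0<T$, takes finitely many values $j$, each with positive probability, and is independent of $\mathcal G_T$ under $\Q$. Then the continuous martingales $p^j_t=\P(X=j|\mathcal G_t)$ are strictly positive on $[0,T]$, and on $[t_0,T]$
\begin{equation}\label{post}
dp^j=p^j\gamma^jdI,\qquad \gamma^j=\frac{\op{(\mathbf 1_{\{X=j\}}H)}}{p^j}-\op{H},\qquad|\gamma^j|\le2\|H\|_\infty .
\end{equation}

The following lemma turns a candidate for $\hat Y$ into two solutions.

\begin{lemma}\label{realize}
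Let $V$ be a bounded continuous $\mathbb F$-adapted process on $[t_1,T]$ with $V_T=0$, $\op{V}=0$ and $\P(V_{t_1}\ne0)>0$. Suppose that
\[
dV=-(G+\kappa)dt+\zeta dB,\qquad |G|\le\lambda\phi(|\zeta|),
\]
where $G,\zeta\in\mathcal H^2$ and $\kappa$ is bounded and $\mathbb G$-progressive. Then \eqref{eq} with driver $f(z)=\lambda\phi(|z|)$ has two distinct solutions for some admissible data.
\end{lemma}

\begin{proof}
Where $\zeta\ne0$, there is a unique $u\in[0,1]$ with $f((1-u)\zeta)-f(-u\zeta)=G$. Elsewhere put $u=0$. The process $u$ is progressive. On $[t_1,T]$ set
\[
Z=-u\zeta,\qquad Z'=(1-u)\zeta,\qquad dK=\kappa^-dt,\qquad dK'=\kappa^+dt .
\]
On $[0,t_1]$ let $Y,Z,K,K'$ vanish, and let $(Y',Z')$ solve the BSDE with driver $f$ and terminal value $V_{t_1}$. Continue $Y$ and $Y'$ forward by \eqref{intro}. Then $Y'-Y=V$ on $[t_1,T]$. So $Y_T=Y'_T=:\xi$, and $\op{Y}=\op{Y'}$ on that interval. On all of $[0,T]$ we have $|Y'-Y|\le\|V\|_\infty$.

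If $b$ denotes the drift of $Y$, then $\op{Y}-\int_0^\cdot\op{b}\,ds$ is a square integrable $\mathbb G$-martingale. Representing it as an integral with respect to $I$, we see that $\op{Y}$ is an It\^o process in $\mathbb F$ with coefficients in $\mathcal H^2$. It is therefore a difference of two nonnegative $\mathbb F$-supermartingales in $\mathcal S^2$. The same holds for $\op{Y'}$. With $L=\op{Y}\wedge\op{Y'}$ and $U=L+1+\|V\|_\infty$, the data are admissible and both triples solve \eqref{eq}.
\end{proof}

We say that \emph{uniqueness holds for $\phi$} if \eqref{eq} has at most one solution for every driver satisfying (H$_\phi$) and all admissible data.

\begin{theorem}\label{filter}
Let $\phi$ be a modulus and let $\mathbb G$ be generated by $O$.
\begin{itemize}
\item[(i)] Suppose that $m<d$, or that $\mathcal F_0$ contains three disjoint events of positive probability. Then uniqueness holds for $\phi$ if and only if $\int_0^1x\phi(x)^{-2}dx=\infty$.
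\item[(ii)] Suppose that $m=d$, that $\mathcal F_0$ is generated by a nonconstant $X\in\{0,1\}$, and that $H=h_X$ with constant vectors $h_0\ne h_1$. Then uniqueness holds for $\phi$ if and only if $\int_0^1\phi(x)^{-1}dx=\infty$.
\item[(iii)] In the setting of (ii), but with $h_0=h_1$, uniqueness holds for every $\phi$.
\end{itemize}
Whenever uniqueness fails in (i) or (ii), it fails for the driver $\lambda\phi(|z|)$ with some $\lambda>0$.
\end{theorem}

\begin{proof}
Sufficiency in (i) is contained in Theorem \ref{positive}.

\textbf{Step 1.} We prove the uniqueness assertions in (ii) and (iii). Here $\mathcal F_t=\mathcal G_t\vee\sigma(X)$ and $\gamma^j=h_j-\op{H}$. For two solutions we may thus write $\hat Y=y^X$, $\hat Z=z^X$ and $\hat f=g^X$, with $\mathbb G$-predictable $y^j,z^j,g^j$. Since $p^j_T>0$, an event of $\mathcal G_T$ which holds a.s.\ on $\{X=j\}$ holds a.s. Therefore
\[
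dy^j=-g^jdt-d\hat K+z^j(dI-\gamma^jdt),\qquad |g^j|\le\lambda(|y^j|+\phi(|z^j|)).
\]
Put $v^j=p^jy^j=\op{(\mathbf 1_{\{X=j\}}\hat Y)}\in\mathcal S^2$ and $b^j=p^jz^j+v^j\gamma^j\in\mathcal H^2$. By \eqref{post} and \eqref{mod},
\begin{equation}\label{two}
dv^j=-p^jg^jdt-p^jd\hat K+b^jdI,\qquad
p^j|g^j|\le\lambda\big(|v^j|+\phi(|b^j|)+\phi(|\gamma^j||v^j|)\big).
\end{equation}
Let $S=v^0+v^1=\op{\hat Y}$, $D=v^0-v^1$ and
\[
V=|v^0|\vee|v^1|=\tfrac12(|S|+|D|).
\]
Choose predictable signs $\alpha,\beta\in\{-1,1\}$ with $\alpha S=|S|$ and $\beta D=|D|$. On $\{S=0\}$, take $\alpha$ opposite to the density of $d\hat K$ with respect to its total variation. By \eqref{sign}, we then have $\alpha\,d\hat K\le0$ everywhere.

Tanaka's formula holds with either convention $\operatorname{sgn}0=\pm1$, in each case with a nondecreasing remainder. Hence $d|S|\ge\alpha dS$ and $d|D|\ge\beta dD$. Let $\iota=0$ where $\alpha=\beta$, and $\iota=1$ elsewhere. Then
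\[
dV\ge\alpha\sum_j\mathbf 1_{\{\iota=j\}}dv^j\ge-p^\iota|g^\iota|dt+\alpha b^\iota dI .
\]
Since $I-B$ has bounded derivative, \eqref{two} gives, with $\zeta=\alpha b^\iota$,
\[
dV\ge-C\big(\rho(V)+\phi(|\zeta|)\big)dt+\zeta dB .
\]
Here $\rho=\phi$ in case (ii). In case (iii) we have $\gamma^j=0$ and may take $\rho(x)=x$. Lemma \ref{scalar} gives $V=0$, and so $\hat Y=0$.

\textbf{Step 2.} We reduce the two necessity assertions to one estimate. In case (ii) we use the given $X$ and $t_0=0$. In case (i) we choose $X$ with three values $0,1,2$, either as a function of $B^d_{t_0}$ with $t_0=T/2$, or $\mathcal F_0$-measurable with $t_0=0$. In all cases \eqref{post} applies.

Choose $\delta>0$ such that the event $E=\{\min_{j,t}p^j_t>\delta\}$ has positive probability, and write
\[
\chi_t=\P(E|\mathcal G_t),\qquad d\chi=\psi\,dI .
\]
Both $\chi$ and $\psi$ vanish once some $p^j$ is at most $\delta$.

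We shall construct bounded $\mathbb G$-adapted processes $v^j$ on an interval $[t_1,T]\subset[t_0,T]$, satisfying
\[
dv^j=-a^jdt+b^jdI,\qquad \sum_jv^j=0,\qquad v_T=0,\qquad\P(v_{t_1}\ne0)>0 .
\]
Here $a^j$ will be bounded, $b^j$ will belong to $\mathcal H^2$, and $v^j,a^j,b^j$ will vanish where both $\chi$ and $\psi$ do. With $c^j=b^j-v^j\gamma^j$, we require that, for almost every $(t,\omega)$,
\begin{equation}\label{need}
\max_l|a^l|\le C\phi(|c^j|)\quad\text{for all $j$, with at most one exception.}
\end{equation}

Given such processes, $V=v^X/p^X$ is bounded and $\op{V}=\sum_jv^j=0$. By It\^o's formula and \eqref{post},
\[
dV=-\frac{a^X}{p^X}dt+\zeta\big(dW+(H-\op{H}-\gamma^X)dt\big),\qquad\zeta=\frac{c^X}{p^X}.
\]
Let $\iota$ be the first index minimizing $|c^j|$, and set
\[
\kappa=\frac{a^\iota}{p^\iota},\qquad G=\frac{a^X}{p^X}-\kappa-\zeta\cdot(H-\op{H}-\gamma^X).
\]
If $X=\iota$, the first two terms of $G$ cancel. Otherwise their difference is at most $2C\delta^{-1}\phi(|\zeta|)$ in absolute value, by \eqref{need}. Thus $|G|\le\lambda\phi(|\zeta|)$ for some constant $\lambda$, and Lemma \ref{realize} gives two solutions.

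\textbf{Step 3.} In case (ii), suppose that $\int_0^1dx/\phi(x)<\infty$. Take $t_1=0$ and define $r$ by $\int_0^{r(t)}dx/\phi(x)=T-t$. Put $v^0=-v^1=r\chi$. Then
\[
|a^j|=\chi\phi(r)\le\phi(r\chi),\qquad c^0+c^1=r\chi(h_1-h_0).
\]
One of $|c^0|,|c^1|$ is therefore at least $r\chi|h_1-h_0|/2$, which proves \eqref{need}.

\textbf{Step 4.} In case (i), suppose that \eqref{test} fails. Apply Lemma \ref{schedule} to $\phi$, with $\eps$ so small that $24\eps\|H\|_\infty\le1$. On $[t_1,T)$ define
\[
k=\frac\nu r\mathbf 1_{\{r|\psi|\le\nu\chi\}},\qquad
\theta_j(t)=\frac{2\pi j}3+\int_{t_1}^tk_sdI^1_s,\qquad v^j=r\chi\cos\theta_j .
\]
With $e_1$ the first unit vector of $\R^m$, It\^o's formula gives
\[
a^j=\chi\Big(-r'+\frac{rk^2}2\Big)\cos\theta_j+rk\psi^1\sin\theta_j,\qquad
b^j=r\psi\cos\theta_j-r\chi k\sin\theta_j\,e_1 .
\]
By \eqref{sch} and the indicator in the definition of $k$,
\begin{equation}\label{abound}
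|a^j|\le\chi\Big(|r'|+\frac{3\nu^2}{2r}\Big)\le3\chi\phi(\nu)\le3\phi(\nu\chi),\qquad |b^j|\le|\psi|+1 .
\end{equation}
In particular, $v^j$ extends to $T$ with $v^j_T=0$. Next,
\[
\sum_jb^j=0,\qquad \sum_j|b^j|^2=\frac32r^2\big(|\psi|^2+\chi^2k^2\big)\ge\frac32\nu^2\chi^2 .
\]
The largest $|b^j|$ is thus at least $\nu\chi/\sqrt2$, and the second largest is at least half of the largest. So two of the $|b^j|$ are at least $\nu\chi/3$. Since
\[
|v^j\gamma^j|\le2\eps\|H\|_\infty\nu\chi\le\nu\chi/12,
\]
two of the $|c^j|$ are at least $\nu\chi/4$. Together with \eqref{abound}, this gives \eqref{need} with $C=12$.
\end{proof}

\begin{remark}
Case (i) includes the filtration generated by one coordinate of a planar Brownian motion, with $\mathcal F_0$ trivial. If $\phi(x)$ is comparable to $x\log^\beta(1/x)$ near zero, the three cases give uniqueness exactly for $\beta\le1/2$, for $\beta\le1$, and for all $\beta$, respectively.
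\end{remark}

\end{document}
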